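# Asymptotic normality of posterior distributions in high-dimensional linear models with a discontinuous error density

Claude

*Autonomous unpublished manuscript*

When the errors of a linear model have a discontinuous log-concave density, such as the uniform or the exponential, the posterior distribution is not asymptotically normal in any fixed dimension. We show that growth of the dimension can restore normality, and we characterize the non-stochastic designs for which it does. If the $\ell_1$ Lewis weights of the design are uniformly small, the posterior distributions of the fitted values are asymptotically normal, in weighted average $L^1$ distance, if and only if a fourth-order coherence of the design tends to zero. The posterior standard deviations are then the Lewis weights divided by an explicit constant. In trigonometric regression, the criterion is that the $p$ frequencies have additive energy $o(p^3)$.

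*Keywords:* high dimension; Lewis weights; linear model; non-regular model; normal approximation; posterior distribution

## 1. Introduction

We are concerned with the model

$$y_i=x_i^{\mathrm T}\beta+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

in which the $x_i\in\mathbb R^p$ are non-stochastic, the errors are independent with a known density $f$, and $p$ may depend on $n$. For smooth $f$, Ghosal (1999) proved that the posterior distribution of $\beta$ is close to normal in $L^1$ if $p$ grows slowly enough. Weaker growth conditions were later found in related smooth models by Bontemps (2011), Panov and Spokoiny (2015) and Katsevich (2023). Sáenz and Sur (2026) described posterior marginals for smooth likelihoods and Gaussian regressors when $p$ is proportional to $n$. In this literature, smoothness produces normality and the dimension works against it.

If $f$ has a jump and $p$ is fixed, the limit is not normal and is described by a Poisson process. See Ibragimov and Has'minskii (1981, Chapter V), Ghosal *et al.* (1995), Hirano and Porter (2003) and Chernozhukov and Hong (2004). We ask whether a growing dimension can take the place of smoothness, and for which designs. With uniform errors and a flat prior, the joint posterior is uniform on a polytope, so the question is one about marginals. We study those of the fitted values $x_i^{\mathrm T}\beta$.

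We obtain a necessary and sufficient condition on the design. When it holds, the role of the Fisher information matrix is taken by a multiple of a matrix introduced by Lewis (1978) in the study of subspaces of $L_1$. The condition is not a growth condition on $p$. For example, in trigonometric regression the posterior of a fitted value is not asymptotically normal if the lowest frequencies are used, but it is if the frequencies are the squares or the primes.

The closest earlier results seem to be the following. For uniform errors and growing $p$, Yi and Neykov (2021) bound the error of estimators lying in the feasible polytope, and they leave a sharp analysis of its centroid open. Exact risk formulae are known for designs with independent entries and $n$ proportional to $p$ (Bean *et al.* 2013; Barbier *et al.* 2019). For such designs our variance is the formal limit of those formulae as $n/p\to\infty$, and its numerical constant already occurs in the perceptron calculation of Opper and Haussler (1991). Leaving out one observation is a standard device in that literature.

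Klartag (2007) proved that a log-concave law has nearly normal marginals in most directions of the sphere. This says nothing about $n$ prescribed directions. Lemma 2.3 below gives a version for such finite families. Its proof uses the stochastic localization of Eldan (2013), which was applied to central limit theorems by Eldan *et al.* (2020) and Jiang *et al.* (2020). We know of no earlier normal approximation to the posterior in (1.1) with a discontinuous $f$ and a non-stochastic design.

Section 2 contains the assumptions, the theorem, its deduction from several lemmas, and examples. The lemmas are proved in Section 3, and two facts on log-concave laws are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathrm{Id}$ for the identity matrix and $W_2$ for the quadratic Wasserstein distance. The density of $N(\mu,\sigma^2)$ is $\phi(\cdot;\mu,\sigma^2)$. The letter $Z$ denotes a standard normal variable, with density $\phi$ and distribution function $\Phi$. Positive constants $c,C$ depend only on $f$ and on their subscripts.

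## 2. Main results

### 2.1. Set-up and assumptions

Suppose that the $x_i$ are non-zero and span $\mathbb R^p$. There are unique positive numbers $w_1,\dots,w_n$, the $\ell_1$ Lewis weights, such that

$$w_i^2=x_i^{\mathrm T}L_n^{-1}x_i,\qquad L_n=\sum_{j=1}^n w_j^{-1}x_jx_j^{\mathrm T}\tag{2.1}$$

(Lewis 1978; Cohen and Peng 2015). The unit vectors $e_i=L_n^{-1/2}x_i/w_i$ satisfy

$$\sum_i w_ie_ie_i^{\mathrm T}=\mathrm{Id},\qquad \sum_iw_i=p.\tag{2.2}$$

Put $r_{ij}=e_i^{\mathrm T}e_j$ and define the *coherence* of the design by

$$\chi_n=\frac1p\sum_{i,j}w_iw_jr_{ij}^4.\tag{2.3}$$

Since $\sum_jw_jr_{ij}^2=1$, we have $1/p\le\chi_n\le1$. We make two assumptions.

**(A1)** The density $f$ is fixed, log-concave and discontinuous. That is, if $b_-<b_+$ are the possibly infinite endpoints of its support, then $f_-=f(b_-+)$ and $f_+=f(b_+-)$ are not both zero. We take $f$ upper semicontinuous.

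**(A2)** $\max_iw_i\to0$.

Condition (A1) covers uniform, exponential, half-normal and truncated normal errors. If all leverages are equal, then $w_i=p/n$ and (A2) says that $p/n\to0$. Set

$$\psi(v)=f_-\log v-f_+\log(1-v),\qquad \kappa=\mathrm E\{Z\psi(\Phi(Z))\}=(f_-+f_+)\int\frac{\phi^2}{\Phi}.\tag{2.4}$$

The last integral is about $0.903$.

The prior is Lebesgue measure; for proper priors see Remark 2.3. Let $\beta_0$ be the true parameter, $\hat\beta_n$ the posterior mean and $\pi_{n,i}$ the posterior density of $x_i^{\mathrm T}\beta$.

In the proofs we put $u=L_n^{1/2}(\beta-\beta_0)$ and $\theta_i=e_i^{\mathrm T}u$, so that $x_i^{\mathrm T}(\beta-\beta_0)=w_i\theta_i$. The posterior of $u$ is the case $\lambda=0$ of

$$\pi(u)\propto\exp(-\lambda\|u-z\|^2/2)\prod_if(\epsilon_i-w_i\theta_i),\qquad 0\le\lambda\le1.\tag{2.5}$$

Here $z\sim N(0,\lambda^{-1}\mathrm{Id})$ is independent of the errors, and is absent when $\lambda=0$. Let $m$ and $\Sigma$ be the mean and covariance of $\pi$, and let $t_i^2=e_i^{\mathrm T}\Sigma e_i$. We attach a subscript $\lambda$ when needed. A superscript $i$ means that the $i$th factor of (2.5) is omitted; the resulting measure is proper once $w_i<1$. A superscript $i,y$ means that $\epsilon_i$ is replaced by $y$.

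Let $(I,J)$ be random indices, independent of everything else, with

$$P(I=i,J=j)=w_iw_jr_{ij}^2/p.$$

Each of them equals $i$ with probability $w_i/p$. The symbols $P$, $\mathrm E$ and $\to_p$ include this randomness.

We use the following standard facts about possibly degenerate log-concave laws on $\mathbb R$ or $\mathbb R^2$ (Borell 1974; Cule and Samworth 2010).

**(F)** A tight family of such laws has bounded moments of every order. The centred ones with covariance bounded by a given constant form a $W_2$-compact set. Weak convergence to a non-degenerate limit implies $L^1$ convergence of the densities.

### 2.2. Statements of the results

**Theorem 2.1.** *Under* (A1) *and* (A2), *the following are equivalent.*

(a) $\chi_n\to0$.

(b) $\displaystyle\sum_i\frac{w_i}p\,\mathrm E\int\big|\pi_{n,i}(t)-\phi(t;x_i^{\mathrm T}\hat\beta_n,w_i^2/\kappa^2)\big|\,\mathrm dt\to0$.

(c) $\displaystyle\sum_i\frac{w_i}p\,\mathrm E\inf_{\mu,\sigma}\int\big|\pi_{n,i}(t)-\phi(t;\mu,\sigma^2)\big|\,\mathrm dt\to0$.

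Since $\chi_n\ge1/p$, these statements can hold only if $p\to\infty$.

We now state the lemmas, in which (A1) and (A2) are assumed. The first records consequences of translation invariance. Write $\omega=(\epsilon_1,\dots,\epsilon_n,z)$ and $\omega\ominus u=((\epsilon_i-w_ie_i^{\mathrm T}u)_i,\,z-u)$. Call $\Psi$ *invariant* if $\Psi(\omega\ominus u)=\Psi(\omega)$ for all $u$.

**Lemma 2.1.** *Let $\Psi$ be non-negative or integrable.*

(a) $\mathrm E\Psi(\omega)=\mathrm E\int\Psi(\omega\ominus u)\,\pi(\mathrm du)$. *The same holds with one observation deleted.*

(b) *If $\Psi$ is invariant, then $\mathrm E\Psi=\mathrm E\int\Psi(\omega^{i,y})g_i(y)\,\mathrm dy$, where $g_i(y)=\int f(y-w_i\theta_i)\,\pi^i(\mathrm du)$.*

(c) *For $\lambda>0$, let $Q=\pi_0*N(0,\lambda^{-1}\mathrm{Id})$. Then $\pi_0=\int\pi_\lambda\,Q(\mathrm dz)$, and $\mathrm E\Psi=\mathrm E\int\Psi\,Q(\mathrm dz)$ for invariant $\Psi$.*

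(d) *With $\partial_i=\partial/\partial\epsilon_i$, almost surely*

$$\mathrm{Id}=\lambda\Sigma+\sum_iw_i(\partial_im)e_i^{\mathrm T}.\tag{2.6}$$

The next lemma describes the effect of one observation. Let $S$ have a log-concave density, distribution function $F$ and standard deviation $s$. Let $\eta$ be square integrable, and let $Y=S+\epsilon$, where $\epsilon\sim f$ is independent of $(S,\eta)$. Let $g$ be the density of $Y$, and define

$$m_\eta(y)=\mathrm E(\eta\mid Y=y)-\mathrm E\eta,\qquad D(y)^2=\operatorname{var}\{f(y-S)/g(y)\},$$

$$\mathcal J(S,\eta)=\mathrm Em_\eta'(Y),\qquad \mathcal K(S,\eta)=\operatorname{cov}\{\eta,\psi(F(S))\}.$$

Also put $Y^*=S+\epsilon^*$, where $\epsilon^*$ is independent of $(S,\eta)$ and has law proportional to the variation measure $|\mathrm df|$.

**Lemma 2.2.**

(a) *If $s\le1$, then $\mathrm ED(Y^*)^{6/5}\le C$ and $|\mathcal J(S,\eta)|\le C\operatorname{sd}(\eta)$.*

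(b) *As $s\to0$, uniformly over all such pairs, $D(Y)\to_p0$ and $\mathcal J(S,\eta)=\mathcal K(S,\eta)+o(\operatorname{sd}(\eta))$.*

(c) $\mathcal J(S,S)\ge c\min(s,1)$.

Note that $\mathcal K$ is unchanged when its first argument is multiplied by a positive number. For a jointly normal pair,

$$\mathcal K(S,\eta)=\kappa\operatorname{cov}(S,\eta)/\operatorname{sd}(S).\tag{2.7}$$

The third lemma is the source of normality. A density $\rho$ is called *$\lambda$-strongly log-concave* if $\rho(u)e^{\lambda\|u\|^2/2}$ is log-concave.

**Lemma 2.3.** *Let $\rho$ be $\lambda$-strongly log-concave on $\mathbb R^p$, with $\lambda>0$. Let $W(a)$ be the $W_2$ distance between the law of $a^{\mathrm T}u$ under $\rho$ and the normal law with the same mean and variance. If $a,a'$ are independent copies of any bounded random vector, then*

$$\mathrm EW(a)^4\le2\lambda^{-2}\{p\,\mathrm E(a^{\mathrm T}a')^4\}^{1/2}.$$

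The next two lemmas bound the spread of the posterior from below and from above. They hold whatever the coherence.

**Lemma 2.4.** *For fixed $\lambda>0$ and large $n$, we have $\lambda\Sigma\le\mathrm{Id}$ and*

$$-\mathrm E\log(\lambda t_I^2)\le-p^{-1}\mathrm E\log\det(\lambda\Sigma)\le C\lambda^{-1/2}.$$

**Lemma 2.5.** *Let $\lambda=0$, and let $\tau$ be the standard deviation of $\theta_I$ under $\pi^I$. Then $\tau=O_p(1)$, $\int|\pi-\pi^I|\to_p0$ and $t_I=O_p(1)$. Moreover, for every $R$,*

$$\limsup_n\mathrm E\{\mathcal K^I(\theta_I,\theta_I)1(\tau<R)\}\le1,$$

*where the superscript indicates computation under $\pi^I$.*

The following lemma identifies the variance.

**Lemma 2.6.** *If $\chi_n\to0$ and $\lambda>0$ is fixed, then $\limsup_n\mathrm E(t_I-\kappa^{-1})^2\le\lambda\kappa^{-4}$.*

The last lemma is used for the converse.

**Lemma 2.7.** *If statement* (c) *of Theorem* 2.1 *holds, then $e_I^{\mathrm T}\Sigma_0e_J\to_p0$.*

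### 2.3. Proof of the main theorem

Clearly (b) implies (c).

*Proof that* (a) *implies* (b). Let $\nu_n$ be the centred law of $\theta_I$ under $\pi_0$. By Lemma 2.5 and (F), these random laws are tight for the metric $W_2$. They also have the same limits in distribution as their analogues under $\pi_0^I$. Let $\nu$ be such a limit along a subsequence.

For a centred law with distribution function $F$, the quantity $\mathcal K(S,S)$ equals $\int_0^1F^{-1}\psi$. This is a non-negative $W_2$-continuous functional of the law, which we also denote by $\mathcal K$. Lemma 2.5 therefore gives

$$\mathrm E\mathcal K(\nu)\le1.\tag{2.8}$$

Fix $\lambda>0$ and let $\nu_{n,\lambda}$ be the centred law of $\theta_I$ under $\pi_\lambda$. Apply Lemma 2.3, conditionally on $\omega$, with $a=e_I$. For this choice $p\,\mathrm E(a^{\mathrm T}a')^4=\chi_n$. Together with Lemma 2.6, this yields

$$\limsup_n\mathrm EW_2^2\{\nu_{n,\lambda},N(0,\kappa^{-2})\}\le\lambda\kappa^{-4}.$$

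Let $\mathcal C$ be the $W_2$-closed set of laws having $N(0,\kappa^{-2})$ as a convolution factor. By Lemma 2.1(c), $\nu_n$ is a mixture of translates of the laws $\nu_{n,\lambda}$. Since $W_2^2$ is jointly convex under mixing,

$$\limsup_n\mathrm EW_2^2(\nu_n,\mathcal C)\le\lambda\kappa^{-4}.$$

As $\lambda$ is arbitrary, $\nu$ is almost surely the law of $\xi+Z/\kappa$ for some $\xi$ independent of $Z$.

Among couplings of two given laws, the covariance is largest for the monotone coupling, and only for it. Since $\psi$ is strictly increasing,

$$\mathcal K(\nu)\ge\operatorname{cov}\{\xi+Z/\kappa,\psi(\Phi(Z))\}=1.$$

Equality forces $\xi+Z/\kappa$ to be a function of $Z$, and hence forces $\xi$ to be constant. By (2.8), $\nu=N(0,\kappa^{-2})$ almost surely. Statement (b) now follows from (F). The argument also proves (b) with the $i$th observation omitted from the $i$th posterior and from its mean.

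*Proof that* (c) *implies* (a). Fix $R>0$ and $0<\delta<1$. Let $G=\{i:e_i^{\mathrm T}\Sigma_0e_i\le R^2\}$ and

$$N=\sum_{i,j\in G}w_iw_jr_{ij}^3\,e_ie_j^{\mathrm T}.$$

The matrix $(\sqrt{w_iw_j}\,r_{ij}^3)$ is the entrywise product of the projection $(\sqrt{w_iw_j}\,r_{ij})$ and the correlation matrix $(r_{ij}^2)$. By Schur's product theorem it lies between $0$ and the identity, so (2.2) gives $0\le N\le\mathrm{Id}$.

By Lemma 2.7 and bounded convergence,

$$p^{-1}\mathrm E\operatorname{tr}(N\Sigma_0)=\mathrm E\{r_{IJ}\,e_I^{\mathrm T}\Sigma_0e_J\,1(I,J\in G)\}\to0.$$

Lemma 2.1(c) with $\lambda=1$ gives $\Sigma_0\ge\bar\Sigma:=\int\Sigma_1\,Q(\mathrm dz)$. Let $k$ be the number of eigenvalues of $\bar\Sigma$ below $\delta$. Lemma 2.4 and the concavity of $\log\det$ give $\mathrm Ek\le Cp/\log(1/\delta)$. Furthermore,

$$\operatorname{tr}(N\Sigma_0)\ge\delta(\operatorname{tr}N-k),\qquad \operatorname{tr}N\ge p\chi_n-2\sum_{i\notin G}w_i.$$

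Hence

$$\limsup_n\chi_n\le2\limsup_nP(I\notin G)+C/\log(1/\delta).$$

Let $R\to\infty$, using Lemma 2.5, and then let $\delta\to0$. □

### 2.4. Some remarks

When the design has enough symmetry, the average in Theorem 2.1 can be removed.

**Corollary 2.1.** *Assume* (A1). *Let the observations be indexed by an abelian group of order $n$. Let the regression function range over the real functions with spectrum in a symmetric subset $\Lambda$ of the dual group, where $|\Lambda|=p=o(n)$. Then the posterior of the regression function at any given point is asymptotically normal in $L^1$ if and only if*

$$\#\{(l_1,l_2,l_3,l_4)\in\Lambda^4:l_1+l_2=l_3+l_4\}=o(p^3).\tag{2.9}$$

*In that case the approximating normal law has standard deviation $p/(\kappa n)$.*

*Proof.* The hat matrix $H$ is convolution with $n^{-1}$ times the sum of the characters in $\Lambda$. Thus $H_{ii}=p/n$, $w_i=p/n$ and $r_{ij}=nH_{ij}/p$. By orthogonality of characters, $p^3\chi_n$ equals the left side of (2.9). By symmetry, all terms of the average in (b) are equal, and the same is true in (c). □

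Consider $n$ equally spaced points on the circle. For the frequencies $0,\pm1,\dots,\pm k$, with $k\to\infty$ and $k=o(n)$, we get $\chi_n\to2/3$, so normality fails. For $0,\pm1,\pm4,\dots,\pm k^2$ with $4k^2<n$, the divisor bound gives $\chi_n=p^{-1+o(1)}$. For the primes below $k<n/4$ and their negatives, the usual sieve bound gives $\chi_n=O(1/\log k)$. In the last two cases normality holds.

Similarly, in a $2^k$ factorial design with a mean and main effects, $\chi_n\le3/p$ and normality holds. In the $p$-population example of Ghosal (1999), $\chi_n=1$.

**Remark 2.1.** The weights need not be computed exactly to check (a). Let $L'$ be positive definite, put $w_i'=(x_i^{\mathrm T}L'^{-1}x_i)^{1/2}$, and suppose that

$$\alpha^{-1}L'\le\sum_i x_ix_i^{\mathrm T}/w_i'\le\alpha L'.$$

We use the contraction argument of Cohen and Peng (2015). If $\gamma$ is the least number with $L_n\le\gamma L'$, then $w_i\ge\gamma^{-1/2}w_i'$. Hence $L_n\le\gamma^{1/2}\alpha L'$, so $\gamma\le\alpha^2$. In the same way $L_n\ge\alpha^{-2}L'$, and thus $\alpha^{-1}\le w_i/w_i'\le\alpha$. Finally,

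$$p\chi_n=\sum_{i,j}\frac{(x_i^{\mathrm T}L_n^{-1}x_j)^4}{w_i^3w_j^3}=\Big\|(L_n^{-1/2})^{\otimes4}\sum_iw_i^{-3}x_i^{\otimes4}\Big\|^2.$$

Replacing $w_i$ by $w_i'$ and then $L_n$ by $L'$ changes this by a factor of at most $\alpha^{14}$.

In particular, let $X$ be the design matrix and suppose that all its leverages are of exact order $p/n$. Taking $L'=(n/p)X^{\mathrm T}X$ shows that (a) is equivalent to

$$\sum_{i,j}H_{ij}^4=o(p^3/n^2).$$

**Corollary 2.2.** *Assume* (A1). *Let the $x_i$ be independent $N(0,\Gamma_n)$ vectors, independent of the errors, with $\Gamma_n$ non-singular. Suppose that $p\to\infty$, however slowly, and that $p/n\to0$. Then, for any non-random $a_n\ne0$, the posterior density of $a_n^{\mathrm T}\beta$ is within $o_p(1)$ in $L^1$ of*

$$\phi\big(\cdot\,;a_n^{\mathrm T}\hat\beta_n,\ p\,a_n^{\mathrm T}\Gamma_n^{-1}a_n/(\kappa n)^2\big).$$

*Proof.* We may assume that $\Gamma_n=\mathrm{Id}$. The vectors $x_i(\sqrt p/\|x_i\|)^{1/2}$ are uniformly sub-Gaussian, with covariance $(1+o(1))\mathrm{Id}$. Their empirical second-moment matrix is therefore within $o_p(1)$ of $\mathrm{Id}$ in norm (Vershynin 2018, Theorem 4.6.1). So Remark 2.1 applies with $L'=(n^2/p)\mathrm{Id}$ and $\alpha\to_p1$. It gives, uniformly in $i$,

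$$w_i=(1+o_p(1))\sqrt p\,\|x_i\|/n,\qquad \chi_n=O_p(p/n+1/p).$$

Now apply the leave-one-out form of (b) to $n+1$ observations. By exchangeability, the assertion holds with $x_{n+1}$ in place of $a_n$. This vector is independent of the first $n$ observations, so rotation invariance gives the assertion for every $a_n$. □

**Remark 2.2.** By Lemma 2.1(a), the sampling law of $x_i^{\mathrm T}(\beta_0-\hat\beta_n)$ is the expectation of the centred posterior law of $x_i^{\mathrm T}\beta$. Hence, if $\chi_n\to0$, the law of $\kappa x_I^{\mathrm T}(\hat\beta_n-\beta_0)/w_I$ tends to $N(0,1)$ in total variation. For uniform errors, $\hat\beta_n$ is the centroid of the feasible polytope.

**Remark 2.3.** Theorem 2.1 also holds for a prior whose log-density is globally Lipschitz with constant $\ell_n$, provided that $\ell_n^2\operatorname{tr}(X^{\mathrm T}X)^{-1}\to0$. To see this, apply Lemma 2.1(a) to the bias-corrected least squares estimator. It shows that the expected covariance of the flat-prior posterior is at most $\operatorname{var}(\epsilon_1)(X^{\mathrm T}X)^{-1}$. Under a log-concave law, a norm has an exponential tail on the scale of its mean (Borell 1974). Hence, under the flat-prior posterior, the prior density divided by its value at the mean tends to $1$ in $L^1$, in probability. The two posteriors therefore merge in $L^1$, and (b) holds with the same centring.

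**Remark 2.4.** The theorem gives no rate of convergence. For a design without symmetry, it allows an exceptional set of design points of total weight $o(p)$. Our proof uses the log-concavity of $f$ throughout.

## 3. Proof of the lemmas

*Proof of Lemma* 2.1. Let $q_0$ be the density of $\omega$ and put $V(\omega)=\int q_0(\omega\ominus u)\,\mathrm du$. Then $V$ is invariant and $\pi(u)=q_0(\omega\ominus u)/V(\omega)$. Part (a) follows from the substitution $\omega'=\omega\ominus u$.

For (b), apply (a) with the $i$th observation deleted, and use invariance to move the shift to $\epsilon_i$. For (c), do the same with $z$ deleted. The mixture representation in (c) is Bayes's formula.

For (d), note that as functions of $\epsilon_i$, both $V$ and $Vm$ are convolutions of $f$ with integrable functions. They are therefore absolutely continuous in $\epsilon_i$, and their derivatives are the corresponding convolutions with the finite measure $\mathrm df$. These derivatives are locally integrable in $\omega$, because $f$ has exponential tails and the remaining $e_j$ span $\mathbb R^p$. So $V$ and $Vm$ are weakly differentiable. Differentiate the identities

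$$V(\omega\ominus u)=V(\omega),\qquad (Vm)(\omega\ominus u)=V(\omega)\{m(\omega)-u\}$$

at $u=0$, and use $\partial m/\partial z=\lambda\Sigma$. This gives (2.6). □

*Proof of Lemma* 2.2. Let $\mu$ denote the law of $S$ and also its density. We have $D(y)^2\le\|f\|_\infty/g(y)$ and $|m_\eta(y)|\le\operatorname{sd}(\eta)D(y)$.

By unimodality, there is $d>0$ such that, for every $x$ in the support, $f\ge f(x)/2$ on one of $[x,x+d]$ and $[x-d,x]$. Thus

$$g(S+x)\ge\tfrac12f(x)\min\{\mu[S-d,S],\ \mu[S,S+d]\}.$$

Partition the line into consecutive intervals $B_k$ of length $d$. The probability integral transform on each interval, followed by Hölder's inequality, gives

$$\mathrm E\,\mu[S-d,S]^{-3/5}\le\tfrac52\sum_k\mu(B_k)^{2/5}\le C(1+s^2)^{2/5}.$$

The same bound holds for $[S,S+d]$. Also $\int f^{-3/5}|\mathrm df|<\infty$, since $f$ is bounded and unimodal. Hence $\mathrm ED(Y^*)^{6/5}\le C(1+s^2)^{2/5}$.

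Put $\zeta(t)=\mathrm E(\eta\mid S=t)-\mathrm E\eta$. Differentiating $gm_\eta=(\zeta\mu)*f$ and $g=\mu*f$ shows that, for bounded measurable $\varphi$,

$$\mathrm E\{\varphi(Y)m_\eta'(Y)\}=\int\mathrm E\big[\varphi(S+x)\{\zeta(S)-m_\eta(S+x)\}\big]\,\mathrm df(x).\tag{3.1}$$

All the integrals converge absolutely by the bound just obtained. In particular,

$$\mathcal J(S,\eta)=-\int\mathrm Em_\eta(S+x)\,\mathrm df(x),\tag{3.2}$$

and (a) follows.

For (b), take any sequence of pairs with $s\to0$, $\mathrm E\eta=0$ and $\mathrm E\eta^2=1$. Let $S'$ be an independent copy of $S$. If $b_-<x<b_+$, then $f(x+S'-S)\to_pf(x)>0$ boundedly, so $D(S'+x)\to_p0$. This proves that $D(Y)\to_p0$. By the uniform integrability in (a), it also shows that the interior of the support contributes $o(1)$ to (3.2).

Suppose that $f_->0$. The likelihood $f(b_-+S'-S)$ differs from $f_-1(S\le S')$ by a bounded $o_p(1)$ term, and $F(S')$ is uniformly distributed. So the atom of $\mathrm df$ at $b_-$ contributes

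$$-f_-\mathrm E\{\eta\,1(S\le S')/F(S')\}+o(1)=f_-\mathrm E\{\eta\log F(S)\}+o(1).$$

Likewise $b_+$ contributes $-f_+\mathrm E\{\eta\log(1-F(S))\}+o(1)$. This proves (b).

For (c), the functional $\mathcal K(S,S)$ is positive and continuous on the compact set of standardized log-concave laws. Hence $\mathcal K(S,S)\ge cs$, and (b) proves (c) for $s$ below some $s_0>0$.

For $s\ge s_0$ we use two known facts. First, for independent log-concave summands, the conditional mean of each given the sum is non-decreasing (Efron 1965), so $0\le m_S'\le1$. Second, a log-concave law on the line has Poincaré constant at most 12 times its variance (Bobkov 1999). Since $\operatorname{cov}\{m_S(Y),Y\}=s^2$,

$$\mathcal J(S,S)\ge\mathrm Em_S'(Y)^2\ge\frac{\operatorname{var}m_S(Y)}{12\operatorname{var}Y}\ge\frac{s^4}{12(s^2+\operatorname{var}\epsilon)^2}\ge c.\qquad\square$$

*Proof of Lemma* 2.3. Let $u\sim\rho$, and let $\rho_s$ be the conditional law of $u$ given $su+B_s$, where $B$ is an independent Brownian motion. Then $\rho_s$ is $(\lambda+s)$-strongly log-concave. Write $b_s$ and $A_s$ for its mean and covariance. For a symmetric matrix $N$, put

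$$T_sN=\int(u-b_s)^{\mathrm T}N(u-b_s)\,(u-b_s)\,\rho_s(\mathrm du).$$

With $\tilde B$ the innovation Brownian motion, the filtering equations are

$$\mathrm db_s=A_s\,\mathrm d\tilde B_s,\qquad \mathrm d(a^{\mathrm T}A_sa)=\{T_s(aa^{\mathrm T})\}^{\mathrm T}\mathrm d\tilde B_s-\|A_sa\|^2\,\mathrm ds.\tag{3.3}$$

By Lemma A.1(a) and the Cauchy–Schwarz inequality, $\|T_sN\|\le2(\lambda+s)^{-3/2}\|N\|_F$. The operator $T_s$ has rank at most $p$, so

$$\|T_s^*T_s\|_F\le4\sqrt p\,(\lambda+s)^{-3}.$$

The second-moment operator of the random matrix $aa^{\mathrm T}$ has squared Frobenius norm $\mathrm E(a^{\mathrm T}a')^4$. Taking $a$ independent of the process, we obtain

$$\mathrm E\|T_s(aa^{\mathrm T})\|^2\le4(\lambda+s)^{-3}\{p\,\mathrm E(a^{\mathrm T}a')^4\}^{1/2}.\tag{3.4}$$

Now fix $a$. The continuous martingale $a^{\mathrm T}(b_s-b_0)$ converges to $a^{\mathrm T}(u-b_0)$, and its total quadratic variation is $U=\int_0^\infty\|A_sa\|^2\,\mathrm ds$. Represent it as a time-changed Brownian motion, and compare that Brownian motion at the times $U$ and $a^{\mathrm T}A_0a$. This gives

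$$W(a)^2\le\mathrm E|U-a^{\mathrm T}A_0a|.$$

Since $A_s\to0$, (3.3) shows that $U-a^{\mathrm T}A_0a=\int_0^\infty\{T_s(aa^{\mathrm T})\}^{\mathrm T}\mathrm d\tilde B_s$. Therefore

$$W(a)^4\le\int_0^\infty\mathrm E\|T_s(aa^{\mathrm T})\|^2\,\mathrm ds.$$

Average over $a$ and use (3.4). □

*Proof of Lemma* 2.4. The bound $\lambda\Sigma\le\mathrm{Id}$ is part of Lemma A.1(a). The first displayed inequality follows from $\log(\lambda t_i^2)\ge e_i^{\mathrm T}\log(\lambda\Sigma)e_i$ and (2.2).

The matrix $\Sigma$ has the law of the conditional covariance of $u\sim N(0,\lambda^{-1}\mathrm{Id})$ given the variables $w_ie_i^{\mathrm T}u+\epsilon_i$, $i\le n$. Let $h$ denote differential entropy. Normal laws maximize $h$ for a given covariance, so $-\frac12\mathrm E\log\det(\lambda\Sigma)$ is at most the mutual information between $u$ and these variables. By subadditivity of entropy, this information is at most

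$$\sum_i\{h(\epsilon+\lambda^{-1/2}w_iZ)-h(\epsilon)\}.$$

For $S=sZ$ we have $m_Z=-sg'/g$. De Bruijn's identity, (3.2) and Lemma 2.2(a) then give, for $0<s\le1$,

$$\frac{\mathrm d}{\mathrm ds}h(\epsilon+sZ)=s\int\frac{g'^2}g=\mathcal J(sZ,Z)\le C.$$

The sum is thus at most $C\lambda^{-1/2}\sum w_i=C\lambda^{-1/2}p$. □

*Proof of Lemma* 2.5. Take the trace in (2.6). The terms $e_i^{\mathrm T}\partial_im$ are invariant, and they are non-negative by Efron's theorem. Lemma 2.1(b) and Lemma 2.2(c) give

$$1=\mathrm E\mathcal J^I(w_I\theta_I,\theta_I)\ge c\,\mathrm E\min(\tau,1/w_I).\tag{3.5}$$

By (A2), $\tau=O_p(1)$, and so $w_I\tau\to_p0$. Lemmas 2.1(b) and 2.2(b) now show that $\mathrm d\pi/\mathrm d\pi^I\to1$ in $L^2(\pi^I)$, in probability. This proves the second assertion, and the third follows from (F). For the last, restrict the first expectation in (3.5) to $\{\tau<R\}$ and apply Lemma 2.2(b). □

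*Proof of Lemma* 2.6. Fix $0<\delta<1$ and put

$$B=\sum_j\frac{w_j}{t_j\vee\delta}\,e_je_j^{\mathrm T}.$$

We test (2.6) against two matrices, $M=\mathrm{Id}$ and $M=B^{-1}$. Both are positive definite functions of $\Sigma$, with $\|M\|\le\lambda^{-1/2}$. We obtain

$$p^{-1}\mathrm E\operatorname{tr}M=\lambda p^{-1}\mathrm E\operatorname{tr}(M\Sigma)+\mathrm E\,e_I^{\mathrm T}M\partial_Im.\tag{3.6}$$

*Step* 1: *one observation has little effect on $Me_I$.* Put $q(v)=\sum_jw_j(e_j^{\mathrm T}v)^4$. By (2.2), $q^{1/4}$ is a norm bounded by $\|\cdot\|$.

Let $M'$ and $M''$ correspond to covariances $\Sigma',\Sigma''\le\lambda^{-1}\mathrm{Id}$. We claim that, for every vector $e$,

$$\|(M'-M'')e\|^4\le C_{\lambda,\delta}\,\|\Sigma'-\Sigma''\|_F^2\;q(M''e).\tag{3.7}$$

Only the case $M=B^{-1}$ needs proof. We have $M'-M''=M'(B''-B')M''$ and $B''-B'=\sum_jw_j\gamma_je_je_j^{\mathrm T}$, where

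$$|\gamma_j|\le C_\delta\min\{1,|e_j^{\mathrm T}(\Sigma'-\Sigma'')e_j|\}.$$

By (2.2) and the Cauchy–Schwarz inequality,

$$\|(B''-B')v\|^4\le\Big\{\sum_jw_j\gamma_j^2(e_j^{\mathrm T}v)^2\Big\}^2\le q(v)\sum_jw_j\gamma_j^4\le C_\delta\,q(v)\|\Sigma'-\Sigma''\|_F^2.$$

This proves (3.7).

Next, the tensor $T=\sum_iw_ie_i^{\otimes4}$ has $\|T\|^2=p\chi_n$. So for every matrix $N$,

$$p^{-1}\sum_{i,j}w_iw_j(e_i^{\mathrm T}Ne_j)^4=p^{-1}\langle T,N^{\otimes4}T\rangle\le\|N\|^4\chi_n.\tag{3.8}$$

In particular, $\mathrm Eq(Me_I)\to0$.

From now on we use the notation of Lemma 2.2 with $u\sim\pi^I$ and $S=w_I\theta_I$. Here $s\le\lambda^{-1/2}\max_iw_i\to0$. By Lemmas 2.1(b) and 2.2(b), $D(\epsilon_I)\to_p0$. Put $v=M^Ie_I$. Lemma A.1(b) and (3.7) give

$$\int|\pi-\pi^I|+\|m-m^I\|+\|\Sigma-\Sigma^I\|_F+\|Me_I-v\|\to_p0.\tag{3.9}$$

Hence $q(v)\to_p0$. Since $D(Y^*)=O_p(1)$, Lemma A.1(b) and (3.7) also give

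$$\|M^{I,Y^*}e_I-v\|\to_p0.\tag{3.10}$$

*Step* 2: *reduction to a bivariate law.* Apply Lemma 2.1(b) to the last term of (3.6), and then apply (3.1) to each coordinate of $u$. Let $\zeta(S)=\mathrm E^I(u\mid S)-m^I$. By Lemma A.1(b),

$$\big|\mathrm Ee_I^{\mathrm T}M\partial_Im-\mathrm E\mathcal J^I(S,v^{\mathrm T}u)\big|\le C\,\mathrm E\Big[\|M^{I,Y^*}e_I-v\|\,\big\{\|\zeta(S)\|+\lambda^{-1/2}D(Y^*)\big\}\Big].$$

The first factor on the right is bounded and tends to zero in probability by (3.10). The second is bounded in $L^{6/5}$ by Lemmas A.1(c) and 2.2(a). So the right side tends to zero, and Lemma 2.2(b) yields

$$\mathrm Ee_I^{\mathrm T}M\partial_Im=\mathrm E\mathcal K^I(\theta_I,v^{\mathrm T}u)+o(1).\tag{3.11}$$

*Step* 3: *the bivariate law is nearly normal.* For fixed reals $\alpha$ and $\alpha'$, apply Lemma 2.3 to $\pi$, conditionally on $\omega$, with $a=(\alpha\,\mathrm{Id}+\alpha'M)e_I$. By (3.8), the resulting bound tends to zero.

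The centred laws of $(\theta_I,e_I^{\mathrm T}Mu)$ under $\pi$ lie in a compact set, by (F). The Cramér–Wold theorem therefore shows that they approach, in probability, the normal laws with the same covariances. By (3.9), the centred laws of $(\theta_I,v^{\mathrm T}u)$ under $\pi^I$ approach the same normal laws.

On that compact set, $\mathcal K$ is continuous wherever the first marginal is non-degenerate. Indeed, the distribution functions then converge uniformly, and $\psi(F(S))$ has a fixed law with all moments finite. So on $\{t_I\ge\delta\}$, (2.7) gives

$$\mathcal K^I(\theta_I,v^{\mathrm T}u)=\kappa\,\frac{e_I^{\mathrm T}M\Sigma e_I}{t_I\vee\delta}+o_p(1).$$

The left side and the fraction are always bounded by $C_\lambda$. The average of the fraction over $I$ is $p^{-1}\operatorname{tr}(M\Sigma B)$. Combining this with (3.6) and (3.11),

$$p^{-1}\big|\mathrm E\operatorname{tr}(M-\lambda M\Sigma-\kappa M\Sigma B)\big|\le C_\lambda P(t_I<\delta)+o(1).\tag{3.12}$$

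By Lemma 2.4, $\limsup_nP(t_I<\delta)\to0$ as $\delta\to0$.

*Step* 4: *the two choices of $M$.* Note that $p^{-1}\mathrm E\operatorname{tr}\Sigma=\mathrm Et_I^2$. Taking $M=\mathrm{Id}$ in (3.12) and letting $\delta\to0$ after $n\to\infty$, we get

$$\lambda\mathrm Et_I^2+\kappa\mathrm Et_I=1+o(1).\tag{3.13}$$

Now take $M=B^{-1}$, so that $\operatorname{tr}(M\Sigma B)=\operatorname{tr}\Sigma$ and $\operatorname{tr}(M\Sigma)\ge0$. For a unit eigenvector $x$ of $B$, the numbers $w_j(e_j^{\mathrm T}x)^2$ sum to one. Jensen's inequality gives

$$(x^{\mathrm T}Bx)^{-1}\le\sum_jw_j(e_j^{\mathrm T}x)^2(t_j\vee\delta).$$

Summing over an eigenbasis, $\operatorname{tr}B^{-1}\le\sum_jw_j(t_j\vee\delta)$. So (3.12) implies

$$\kappa\mathrm Et_I^2\le\mathrm Et_I+o(1).\tag{3.14}$$

From (3.13) and (3.14),

$$\mathrm E(\kappa t_I-1)^2\le1-\kappa\mathrm Et_I+o(1)=\lambda\mathrm Et_I^2+o(1)\le\lambda\kappa^{-2}+o(1).\qquad\square$$

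*Proof of Lemma* 2.7. Here $\lambda=0$. By reflection we may assume that $f_->0$. For a law $\rho$ on $\mathbb R^p$, let $d_i(\rho)$ be the bounded Lipschitz distance from the law of $\theta_i$ under $\rho$ to the set of normal laws, point masses included. It is bounded and translation invariant, and $d_I(\pi)\to_p0$ by hypothesis.

Put

$$N_i=\sum_jr_{ij}^2\,1(\epsilon_j\le b_-+w_j).$$

Since $\sum_jw_jr_{ij}^2=1$, both the mean and the variance of $N_i$ are at most $\|f\|_\infty$. By the Cauchy–Schwarz inequality,

$$\mathrm E\int_0^1d_I(\pi^{J,\,b_-+w_Jy})\,f(b_-+w_Jy)\,\mathrm dy=\mathrm E\{d_I(\pi)N_I\}\to0.$$

The factor $f(b_-+w_Jy)$ tends uniformly to $f_-$ and may be dropped. Let $\theta'$ be an independent draw from the law of $\theta_J$ under $\pi^J$. Lemma 2.1(a), with the $J$th observation deleted, allows us to replace $y$ by $y+\theta'$ in the superscript.

The resulting measure has density proportional to $f(b_-+w_J(y+\theta'-\theta_J))$ with respect to $\pi^J$. By Lemma 2.5, this function differs from $f_-1(\theta_J\le\theta'+y)$ by a bounded $o_p(1)$ term. Also, $\pi^J(\theta_J\le\theta'+y)$ is at least the uniformly distributed variable $\pi^J(\theta_J\le\theta')$. Hence

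$$\mathrm E\int_0^1d_I\{\pi^J(\cdot\mid\theta_J\le\theta'+y)\}\,\mathrm dy\to0.\tag{3.15}$$

By Lemma 2.5 and (F), the centred laws of $(\theta_J,\theta_I)$ under $\pi$ and under $\pi^J$ are tight for $W_2$ and have the same limits in distribution. Any such limit is almost surely the law of a log-concave pair $(\theta,\eta)$ with normal marginals.

If either marginal is degenerate, the covariance is zero. Otherwise conditioning on half-planes is continuous at the limit law. Then (3.15) shows that $\eta$ is normal given $\theta\le y$ for almost every real $y$, and by continuity for every $y$. Lemma A.2 again makes the covariance zero. Since covariance is $W_2$-continuous, $e_I^{\mathrm T}\Sigma e_J\to_p0$. □

## Appendix 1

**Lemma A.1.** *Let $u$ have a $\lambda$-strongly log-concave density $\rho$, with $\lambda>0$, mean $m$ and covariance $\Sigma$.*

(a) *We have $\Sigma\le\lambda^{-1}\mathrm{Id}$, and for symmetric $N$,*

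$$\operatorname{var}\{(u-m)^{\mathrm T}N(u-m)\}\le4\lambda^{-2}\|N\|_F^2.$$

(b) *If a law $\rho'\ll\rho$ has mean $m'$ and covariance $\Sigma'$, and $D=\|\mathrm d\rho'/\mathrm d\rho-1\|_{L^2(\rho)}$, then*

$$\|m'-m\|\le\lambda^{-1/2}D,\qquad \|\Sigma'-\Sigma\|_F\le\lambda^{-1}(2D+D^2).$$

(c) *For every unit vector $e$, $\mathrm E\|\mathrm E(u\mid e^{\mathrm T}u)-m\|^2\le6/\lambda$.*

*Proof.* The inequality of Brascamp and Lieb (1976) gives $\operatorname{var}\varphi(u)\le\lambda^{-1}\mathrm E\|\nabla\varphi(u)\|^2$. Applied to linear and quadratic $\varphi$, it yields (a). Part (b) follows from (a) by the Cauchy–Schwarz inequality.

For (c), let $\mu$ be the density of $e^{\mathrm T}u$ and put $\zeta(t)=\mathrm E(u\mid e^{\mathrm T}u=t)$. For all vectors $x,y,v$,

$$\rho\Big(\frac{x+y}2\Big)\ge\{\rho(x)\rho(y)\}^{1/2}e^{\lambda\|x-y\|^2/8}\ge\{\rho(x)e^{v^{\mathrm T}x}\rho(y)e^{-v^{\mathrm T}y}\}^{1/2}e^{-\|v\|^2/(2\lambda)}.$$

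Apply the Prékopa–Leindler inequality on the hyperplanes $e^{\mathrm T}x=s$ and $e^{\mathrm T}y=t$. Then use Jensen's inequality and optimize over $v$. The result is

$$\frac\lambda8\|\zeta(s)-\zeta(t)\|^2\le\log\|\mu\|_\infty-\frac12\log\mu(s)-\frac12\log\mu(t).$$

Integrate with respect to $\mu(s)\mu(t)\,\mathrm ds\,\mathrm dt$. A log-concave density with standard deviation $\sigma$ is bounded by $1/\sigma$ and has entropy at most $\log(\sigma\sqrt{2\pi e})$. Hence $\frac\lambda4\mathrm E\|\zeta(e^{\mathrm T}u)-m\|^2\le3/2$. □

**Lemma A.2.** *Let $(\theta,\eta)$ have a log-concave law with non-degenerate normal marginals. If $\eta$ is normal given $\theta\le y$ for every real $y$, then $\theta$ and $\eta$ are independent.*

*Proof.* The law cannot lie on a line, since the conditional laws would then be truncated normals. So it has a log-concave density $\nu$. By Prékopa's theorem, $G(y,t)=\int_{-\infty}^y\nu(s,t)\,\mathrm ds$ is jointly log-concave. By hypothesis, $\log G(y,\cdot)$ is a quadratic polynomial, with leading coefficient $-\alpha(y)$, say.

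Given $y,y'$ and $0<\delta<1$, choose $y''$ so that $y=(1-\delta)y'+\delta y''$. Then

$$\log G(y,(1-\delta)t)\ge(1-\delta)\log G(y',t)+\delta\log G(y'',0).$$

Letting $t\to\infty$ gives $(1-\delta)\alpha(y)\le\alpha(y')$. So $\alpha$ is constant. Since $G(y,\cdot)\le G(y',\cdot)$ for $y<y'$, the linear coefficient is constant as well. Thus the law of $\eta$ given $\theta\le y$ does not depend on $y$. □

## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019) Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Natl. Acad. Sci. USA*, **116**, 5451–5460.

Bean, D., Bickel, P.J., El Karoui, N. and Yu, B. (2013) Optimal M-estimation in high-dimensional regression. *Proc. Natl. Acad. Sci. USA*, **110**, 14563–14568.

Bobkov, S.G. (1999) Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.*, **27**, 1903–1921.

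Bontemps, D. (2011) Bernstein–von Mises theorems for Gaussian regression with increasing number of regressors. *Ann. Statist.*, **39**, 2557–2584.

Borell, C. (1974) Convex measures on locally convex spaces. *Ark. Mat.*, **12**, 239–252.

Brascamp, H.J. and Lieb, E.H. (1976) On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, **22**, 366–389.

Chernozhukov, V. and Hong, H. (2004) Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica*, **72**, 1445–1480.

Cohen, M.B. and Peng, R. (2015) $\ell_p$ row sampling by Lewis weights. In *Proc. 47th ACM Symposium on Theory of Computing*, 183–192.

Cule, M. and Samworth, R. (2010) Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Statist.*, **4**, 254–270.

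Efron, B. (1965) Increasing properties of Pólya frequency functions. *Ann. Math. Statist.*, **36**, 272–279.

Eldan, R. (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, **23**, 532–569.

Eldan, R., Mikulincer, D. and Zhai, A. (2020) The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, **48**, 2494–2524.

Ghosal, S. (1999) Asymptotic normality of posterior distributions in high-dimensional linear models. *Bernoulli*, **5**, 315–331.

Ghosal, S., Ghosh, J.K. and Samanta, T. (1995) On convergence of posterior distributions. *Ann. Statist.*, **23**, 2145–2152.

Hirano, K. and Porter, J.R. (2003) Asymptotic efficiency in parametric structural models with parameter-dependent support. *Econometrica*, **71**, 1307–1338.

Ibragimov, I.A. and Has'minskii, R.Z. (1981) *Statistical Estimation: Asymptotic Theory.* New York: Springer-Verlag.

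Jiang, H., Lee, Y.T. and Vempala, S.S. (2020) A generalized central limit conjecture for convex bodies. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2266. Cham: Springer.

Katsevich, A. (2023) Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

Klartag, B. (2007) A central limit theorem for convex sets. *Invent. Math.*, **168**, 91–131.

Lewis, D.R. (1978) Finite dimensional subspaces of $L_p$. *Studia Math.*, **63**, 207–212.

Opper, M. and Haussler, D. (1991) Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Phys. Rev. Lett.*, **66**, 2677–2680.

Panov, M. and Spokoiny, V. (2015) Finite sample Bernstein–von Mises theorem for semiparametric problems. *Bayesian Anal.*, **10**, 665–710.

Sáenz, M. and Sur, P. (2026) Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

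Vershynin, R. (2018) *High-Dimensional Probability.* Cambridge: Cambridge University Press.

Yi, Y. and Neykov, M. (2021) Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630.
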